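# ON THE LARGEST ROWWISE PARAMETER DOMAINS OF THE MULTISPLITTING UNSYMMETRIC MODIFIED AOR METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Multisplitting Unsymmetric Modified Accelerated Overrelaxation (MUSMAOR) method, with $0\le R_j\le\Omega_j$ and splittings without cancellation, for H-matrices whose absolute Jacobi matrix has spectral radius less than $\nu<1$. Martins and Trigo proved convergence when the two relaxation parameters of every row lie in the square $(0,2/(1+\nu)]^2$. We enlarge this square for every $\nu$. For $\nu\ge3/4$ we find, in closed form, the largest set that contains the square and can replace it. For a single splitting we find the exact domain for every $\nu$. For several splittings and $\nu<3/4$ we obtain inner and outer bounds, which agree unless the two parameters are different and both exceed one.

*AMS Mathematics Subject Classification:* 65F10

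*Key Words:* multisplitting, H-matrix, unsymmetric AOR method, convergence domain.

## 1. Introduction

We are concerned with the iterative solution of

$$Ax=b,\qquad A\in R^{n,n}.\tag{1.1}$$

Write $A=D-B$, with $D=\operatorname{diag}(A)$ nonsingular, and put $J=|D|^{-1}|B|$. Then $A$ is an H-matrix exactly when $\rho(J)<1$.

Multisplitting methods for (1.1) are due to O'Leary and White [1]. In [2], Frommer and Mayer proved the convergence of relaxed versions for H-matrices when $0<\omega<2/(1+\rho(J))$. AOR and multiparameter versions followed in [3] and [4].

In [5], Martins and Trigo introduced the MUSMAOR method, whose forward and backward sweeps have diagonal parameter matrices $R_1,\Omega_1$ and $R_2,\Omega_2$. Their Theorem 1 gives convergence if $0\le R_j\le\Omega_j$ and all diagonal entries of $\Omega_1,\Omega_2$ lie in $(0,2/(1+\rho(J)))$.

Relaxed, chaotic and block variants were studied in [6], [7] and [8]. As far as we know, the results for general multisplittings retain a separate bound of this type for each sweep. Wider ranges are known for particular splittings. Neumaier and Varga [9] found the exact domain of the classical SSOR method for H-matrices, which is bounded by $2/(1+\sqrt{2\rho(J)-1})$ when $\rho(J)>1/2$. The classical unsymmetric SOR method was considered in [10] and, for $p$-cyclic matrices, in [11].

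Here we ask which sets of pairs $(\omega_1,\omega_2)$ can replace the square of [5] on the class $\rho(J)<\nu$, for multisplittings satisfying (2.1) below and $0\le R_j\le\Omega_j$. Theorem 1 gives a strictly larger set for every $\nu$. Theorem 2 enlarges it further for a single splitting, and Theorem 3 does so for all multisplittings when $\nu\ge3/4$. Theorem 4 shows that these last two sets are the largest possible extensions of the square. It also shows that the usual technique, a non-negative majorant of the iteration matrix, cannot give Theorem 3. For several splittings and $\nu<3/4$, part of the question remains open (Remark (III)).

Two ideas are borrowed. The use of cyclic test matrices follows [9] and [11], and the use of one norm for a family of matrices goes back to Rota and Strang [12].

## 2. Multisplitting algorithms

For $i=1,\dots,\alpha$ let

$$B=L_i+U_i+W_i,\qquad |B|=|L_i|+|U_i|+|W_i|,\tag{2.1}$$

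with $L_i$ strictly lower and $U_i$ strictly upper triangular. The second equality excludes cancellation. It is the customary hypothesis, it is used in formula (4.8) of [5], and we assume it throughout. Let $E_i\ge0$ be diagonal matrices with $\sum_iE_i=I$.

Given $R_j=\operatorname{diag}(r_j^l)$ and $\Omega_j=\operatorname{diag}(\omega_j^l)$, $j=1,2$, the MUSMAOR method replaces $x$ by $\sum_iE_iz^i$, where

$$\begin{aligned}(D-R_1L_i)y^i&=[(I-\Omega_1)D+(\Omega_1-R_1)L_i+\Omega_1(U_i+W_i)]x+\Omega_1b,\\(D-R_2U_i)z^i&=[(I-\Omega_2)D+(\Omega_2-R_2)U_i+\Omega_2(L_i+W_i)]y^i+\Omega_2b.\end{aligned}\tag{2.2}$$

We denote its iteration matrix by $\ell_M$. Multiplying (2.2) by $D^{-1}$ does not change $\ell_M$, so in the proofs we take $D=I$ and $b=0$.

With a pair $(\omega_1,\omega_2)$ we associate

$$a_j=1-\omega_j,\quad a=a_1a_2,\quad\sigma=1-a,\quad\beta_j=\omega_j-\sigma,\quad\omega=\max(\omega_1,\omega_2),$$

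and, if $|a|<1$, $K=(1+a)/\sigma$. These numbers satisfy

$$\begin{gathered}\beta_1=-a_1\omega_2,\qquad\beta_2=-a_2\omega_1,\\ \omega_1+\beta_2=\omega_2+\beta_1=\omega_1\omega_2,\qquad2\omega-\sigma=\omega_1\omega_2+|\omega_1-\omega_2|.\end{gathered}\tag{2.3}$$

For $0<\nu<1$ we define the following sets of positive pairs with $|a|<1$:

$$\begin{aligned}\mathcal Q_\nu&:\quad\omega\le2/(1+\nu),\\ \mathcal A_\nu&:\quad\nu(2\omega-\sigma)\le1-|a|,\\ \mathcal S_\nu&:\quad\nu(2\omega-\sigma)\le1+a\quad\text{and}\quad\nu\omega_1\omega_2\le\sigma,\\ \mathcal M_\nu&:\quad(\omega_1,\omega_2)\in\mathcal S_\nu\quad\text{and}\quad\nu(2\omega-1/K)\le1.\end{aligned}$$

**Remarks**

(I) The inequality $\nu\omega_1\omega_2\le\sigma$ says that the harmonic mean of $\omega_1,\omega_2$ is at most $2/(1+\nu)$. For $\omega_1=\omega_2$, the other inequality of $\mathcal S_\nu$ gives the bound of [9]. That paper concerns the subclass $\alpha=1$, $W_1=0$, $R_j=\Omega_j=\omega I$, where the harmonic mean condition is not needed.

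(II) The table gives the largest $\omega_1$ in each set, rounded, for some values of $\nu$ and $\omega_2$. The gain over $\mathcal Q_\nu$ is large for small $\nu$ and small for $\nu$ near one.

TABLE

| $\nu$ | $\omega_2$ | $\mathcal Q_\nu$ | $\mathcal A_\nu$ | $\mathcal M_\nu$ | $\mathcal S_\nu$ |
|---|---|---|---|---|---|
| 3/4 | 0.5 | 1.143 | 1.154 | 1.154 | 1.154 |
| 3/4 | 1 | 1.143 | 1.167 | 1.167 | 1.167 |
| 3/4 | 1.1 | 1.143 | 1.149 | 1.152 | 1.169 |
| 1/4 | 1 | 1.600 | 2.500 | 2.500 | 2.500 |
| 1/4 | 1.1 | 1.600 | 2.200 | 2.379 | 2.765 |

## 3. Notation and auxiliary results

Inequalities and absolute values of vectors and matrices are taken entrywise. We fix $\nu\in(0,1)$.

**Definition 1.** *A set $\mathcal P$ of positive pairs is admissible if $\rho(\ell_M)<1$ for all $n$ and $\alpha$, all $A$ with $\rho(J)<\nu$, all multisplittings (2.1) and weights, and all parameters with*

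$$0\le R_j\le\Omega_j,\qquad(\omega_1^l,\omega_2^l)\in\mathcal P,\quad l=1,\dots,n.$$

*It is 1-admissible if this holds for $\alpha=1$. It is absolutely admissible if, for all $\alpha$, the stronger conclusion $\rho(|\ell_M|)<1$ holds.*

Theorem 1 of [5] says that $\mathcal Q_\nu$ is admissible for every $\nu$.

**Lemma 1.**

*(i) A positive pair lies in $\mathcal A_\nu$ if and only if $\nu(\omega_j+|\beta_j|)\le1-|a|$ for $j=1,2$.*

*(ii) $\mathcal Q_\nu\subsetneq\mathcal A_\nu\subset\mathcal M_\nu\subset\mathcal S_\nu$. The last three sets agree where $\min(\omega_1,\omega_2)\le1$ or $\omega_1=\omega_2$.*

*(iii) In $\mathcal M_\nu$ we have $2\nu\omega\le1+\nu$.*

*(iv) If a pair of $\mathcal S_\nu$ has $\omega_1,\omega_2>1$, then $1<K\le(1+\nu^2)/(2\nu)$.*

*Proof.* (i) If $\omega\le1$, then $2\omega-\sigma\le\sigma=1-|a|=\omega_j+|\beta_j|$, and both conditions hold. If $\omega>1$, then $\max_j(\omega_j+|\beta_j|)=2\omega-\sigma$.

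(ii) In $\mathcal Q_\nu$ we have $\nu\omega_j\le1-|a_j|$. Hence $\nu(\omega_1+|a_1|\omega_2)\le1-|a|$, and likewise with the indices exchanged. The pair $((1+\nu)/(2\nu),1)$ lies in $\mathcal A_\nu\setminus\mathcal Q_\nu$.

By (2.3), $\mathcal A_\nu\subset\mathcal S_\nu$. A pair of $\mathcal A_\nu$ also satisfies the last condition of $\mathcal M_\nu$: for $a\le0$ we have $2\omega-1/K\le(2\omega-\sigma)/(1+a)$, and for $a\ge0$ we have $2\nu\omega\le\sigma+\nu\sigma\le1+\nu/K$. Conversely, a pair of $\mathcal S_\nu$ lies in $\mathcal A_\nu$ if $a\le0$, if $\omega\le1$, or, by (2.3), if $\omega_1=\omega_2$.

(iii) Use $2\nu\omega\le1+\nu/K$ if $a\ge0$, and $2\nu\omega\le1+a+\nu(1-a)$ if $a<0$.

(iv) We have $1-a\ge\nu\omega_1\omega_2\ge\nu(1+\sqrt a)^2$, so $\sqrt a\le(1-\nu)/(1+\nu)$. □

For a complex $\lambda$ with $|\lambda|=1$ we write

$$c=|1+\lambda|^2/4\in[0,1],\qquad m=|\lambda-a|.$$

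For real $p,q$ we have $|\lambda p-q|^2=(p-q)^2c+(p+q)^2(1-c)$. In particular $m^2=\sigma^2c+(1+a)^2(1-c)$, and Jensen's inequality gives

$$m\ge\sigma c+(1+a)(1-c),\qquad\frac1{m^k}\le\frac c{\sigma^k}+\frac{1-c}{(1+a)^k},\quad k=1,2.\tag{3.1}$$

**Definition 2.** *Let $|\lambda|=1$. Choose a pair with $|a|<1$, numbers $\theta_i\in[0,1]$, and weights $\eta_i\ge0$ with sum one. For a complex vector $(x,(y^i),(z^i))\in C^{2\alpha+1}$ put either*

$$s^i=x+\theta_i(y^i-x),\quad t^i=y^i\quad\text{for all }i\qquad\text{(lower step)},$$

*or*

$$s^i=x,\quad t^i=y^i+\theta_i(z^i-y^i)\quad\text{for all }i\qquad\text{(upper step)}.$$

*The corresponding step is the linear map of $C^{2\alpha+1}$ given by*

$$\begin{gathered}x_+=\frac\nu{\lambda-a}\sum_i\eta_i(\omega_2t^i-\beta_2s^i),\\ y_+^i=a_1x_++\nu\omega_1s^i,\qquad z_+^i=ax_++\nu(\omega_2t^i-\beta_2s^i).\end{gathered}\tag{3.2}$$

Note that $\lambda x_+=\sum_i\eta_iz^i_+$. For $\alpha=1$ we may therefore restrict the steps to the subspace $z=\lambda x$, with coordinates $(x,y)$.

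**Lemma 2.** *Fix $\alpha$ and a set $\mathcal P$ of positive pairs with $|a|<1$. Suppose that for each $|\lambda|=1$ the unit ball of some norm is mapped into itself by all steps with pairs in $\mathcal P$. Then $\rho(\ell_M)<1$ under the conditions of Definition 1, for this $\alpha$.*

*Proof.* Let $\ell_Mx=\lambda x$ with $|\lambda|=1$. Row $l$ of (2.2), with the parameters of that row, reads

$$\begin{aligned}y^i_l&=a_1x_l+\omega_1(Bx)_l+r_1(L_i(y^i-x))_l,\\z^i_l&=a_2y^i_l+\omega_2(By^i)_l+r_2(U_i(z^i-y^i))_l.\end{aligned}$$

Moreover $\lambda x_l=\sum_i(E_i)_{ll}z_l^i$. For $\mathbf u_l=(x_l,(y_l^i),(z_l^i))$ these equations are equivalent to

$$\mathbf u_l=\sum_{k:\,b_{lk}\ne0}\frac{b_{lk}}\nu F_{lk}\mathbf u_k.\tag{3.3}$$

Here $F_{lk}$ is the step with the pair and the weights of row $l$. For $k<l$ it is the lower step with $\theta_i=r_1(L_i)_{lk}/(\omega_1b_{lk})$, and for $k>l$ it is the upper step with $\theta_i=r_2(U_i)_{lk}/(\omega_2b_{lk})$. These numbers lie in $[0,1]$ by (2.1).

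The vector $v=(\|\mathbf u_l\|)$ thus satisfies $0\le v\le\nu^{-1}Jv$, which forces $v=0$. So $\ell_M$ has no eigenvalue of modulus one. The same holds when all $L_i,U_i,W_i$ are multiplied by $\tau\in[0,1]$. For $\tau=0$ the iteration matrix is $(I-\Omega_2)(I-\Omega_1)$, whose spectral radius is less than one. The result follows by continuity. □

## 4. Convergence results

We begin with a condition that allows arbitrary real parameters.

**Theorem 1.** *Assume (2.1), and let $|a|<1$ in every row. For row $l$ put $\kappa_j=|r_j^l|+|\omega_j^l-r_j^l|$ and*

$$\gamma_1^l=\frac{\kappa_1+|a_1|\kappa_2}{1-|a|},\qquad\gamma_2^l=\frac{\kappa_2+|a_2|\kappa_1}{1-|a|}.$$

*Let $\Gamma=\operatorname{diag}(\max(\gamma_1^l,\gamma_2^l))$. If $\rho(\Gamma J)<1$, then $\rho(\ell_M)\le\rho(|\ell_M|)<1$. In particular, $\mathcal A_\nu$ is absolutely admissible for every $\nu\in(0,1)$.*

*Proof.* Both numerators are at least $\sigma>0$. Choose $v>0$ with $\Gamma Jv<v$, and put $p=\Gamma^{-1}v$ and $X_l=\gamma_2^lp_l$. Then $Jv<p$ and $0<X\le v$.

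Let $|x|\le X$. Induction on increasing $l$ in the first equation of (2.2) gives

$$|y_l^i|\le|a_1|X_l+\kappa_1(Jv)_l\le(|a_1|\gamma_2^l+\kappa_1)p_l=\gamma_1^lp_l\le v_l.$$

Induction on decreasing $l$ in the second equation gives

$$|z_l^i|\le|a_2||y_l^i|+\kappa_2(Jv)_l\le|a|X_l+(1-|a|)\gamma_2^l(Jv)_l<X_l.$$

Hence $|\ell_Mx|<X$ whenever $|x|\le X$. This means $|\ell_M|X<X$, so $\rho(|\ell_M|)<1$.

If $0\le R_j\le\Omega_j$, then $\gamma_j=(\omega_j+|\beta_j|)/(1-|a|)$. The last assertion now follows from Lemma 1(i). □

The next two theorems use the phases of the entries as well as their moduli.

**Theorem 2.** *The set $\mathcal S_\nu$ is 1-admissible for every $\nu\in(0,1)$.*

*Proof.* For $\alpha=1$, (3.2) becomes

$$x_+=\nu\frac{\omega_2t-\beta_2s}{\lambda-a},\qquad y_+=\nu\frac{\lambda\omega_1s-\beta_1t}{\lambda-a}.\tag{4.1}$$

Every step is a convex combination of the three steps with $(s,t)=(x,y)$, $(y,y)$ and $(x,\lambda x)$, which we call W, L and U. Put

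$$h_0=\max\Big(\frac12,\frac{2\nu}{1+\nu}\Big),\qquad h=h_0c+1-c.$$

We have $4h_0\ge(1+\nu)^2$. This is clear for $\nu\le1/3$, and otherwise it follows from $8\nu-(1+\nu)^3=(1-\nu)(\nu^2+4\nu-1)$. By Lemma 2 it suffices to show that W, L and U preserve the ball

$$|x|\le1,\qquad|y|\le1,\qquad|x|+|y|\le2h.$$

If $\omega\le1$, then $\omega_j+|\beta_j|=\sigma\le m$, so $|x_+|,|y_+|\le\nu\le h$. Let $\omega>1$, and put

$$H=\frac{\nu(2\omega-\sigma)}\sigma\in(\nu,K],\qquad m_0=\frac m\sigma\ge c+K(1-c),\qquad f=\frac{H^2(1-c)}{c+H^2(1-c)}.$$

Then $0\le f\le1$ and $f\le\max(1,H^2)(1-c)$. In the steps L and U, one of $|x_+|,|y_+|$ is at most $\nu/m_0$. The other is at most

$$V=\frac{\sqrt{\nu^2c+H^2(1-c)}}{m_0}\le\sqrt{\nu^2+(1-\nu^2)f}\le\frac{1+\nu^2+(1-\nu^2)f}2\le1.\tag{4.2}$$

In the step W, the component of (4.1) containing $\beta_j$ has modulus at most $\nu/m_0$ if $\beta_j\le0$. If $\beta_j>0$, its modulus is at most

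$$\frac{\nu(\sigma+2h\beta_j)}m\le\frac{\nu+h(H-\nu)}{m_0}.\tag{4.3}$$

*Case 1: exactly one $\omega_j$ exceeds one.* Here $\nu<H\le K\le m_0\le1$, so all these bounds are at most one. By (3.1), $\nu/m_0\le\nu c+1-c$. Since $f\le1-c$, the steps L and U give

$$|x_+|+|y_+|\le\tfrac12(1+\nu)^2c+2(1-c)\le2h.$$

For W the sum is at most $(2\nu+h(K-\nu))/m_0$. This is at most $2h$, because the Cauchy–Schwarz inequality gives

$$h(2m_0-K+\nu)\ge\Big(\frac{2\nu}{1+\nu}c+1-c\Big)\big((1+\nu)c+2\nu(1-c)\big)\ge2\nu.$$

*Case 2: $\omega_1,\omega_2>1$.* Now $m_0\ge1$. From $\nu\omega\le\nu\omega_1\omega_2\le\sigma$ we get $H\le2-\nu$, and Lemma 1(iv) gives $H-\nu\le(1-\nu^2)/(2\nu)$. Together these imply $\nu+h_0(H-\nu)\le1$. Hence

$$\nu+h(H-\nu)\le c+K(1-c)\le m_0,$$

and (4.3) is at most one. By (2.3), the step W also satisfies

$$|x_+|+|y_+|\le\frac{\nu\omega_1\omega_2}m(|x|+|y|)\le|x|+|y|.\tag{4.4}$$

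For L and U we must show $\nu+V\le2h$. By (4.2) and $1-c\ge f/(2-\nu)^2$, it is enough that

$$\frac{(1+\nu)^2+(1-\nu^2)f}2\le2h_0+\frac{2(1-h_0)f}{(2-\nu)^2}.$$

Both sides are affine in $f$, and the case $f=0$ was proved above. For $f=1$ the inequality reads $\nu(2-\nu)^2\le1$ if $\nu\le1/3$, and $(1-\nu)(2-\nu)^2\le2$ if $\nu\ge1/3$. The left sides are largest at $\nu=1/3$, where they equal $25/27$ and $50/27$. □

With several splittings, the values $y^i$ or $z^i$ in one row may differ. The norm must then control their differences too.

**Theorem 3.** *If $3/4\le\nu<1$, then $\mathcal M_\nu$ is admissible.*

*Proof.* Put $\epsilon=1-\nu\le1/4$ and $\delta=3\epsilon c/16$. For a vector of $C^{2\alpha+1}$, let $Y$ be the convex hull of the $y^i$, and let $Z$ be the convex hull of $\lambda x$ and the $z^i$. Write $d_u=1-|u|^2$. The following convex conditions define the unit ball of a norm:

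$$|u|\le1\quad\text{for }u\in Y\cup Z,\tag{4.5}$$

$$|x|+|y|\le2-\delta\quad\text{for }y\in Y,\tag{4.6}$$

$$\nu(d_u+d_v)\ge\frac{3\epsilon}{14}\Big(|u-v|^2-\frac{7c}{20}\Big)\quad\text{for }u,v\in Y\text{ and for }u,v\in Z.\tag{4.7}$$

We show that every step with a pair in $\mathcal M_\nu$ preserves them, and then Lemma 2 applies.

If $\omega_2>1$, then $0<\beta_2<\omega_2$, and we can write

$$\omega_2t^i-\beta_2s^i=\omega_2w^i-\beta_2x.\tag{4.8}$$

In an upper step $w^i=t^i$. In a lower step $w^i$ lies on the segment from $x$ to $y^i$.

*(a) Conditions (4.5) and (4.6) when $\min(\omega_1,\omega_2)\le1$.* The pair lies in $\mathcal A_\nu$, so $\gamma_j=(\omega_j+|\beta_j|)/(1-|a|)$ satisfies $\nu\gamma_j\le1$. From (3.2) we get $|x_+|\le\nu\gamma_2$ and

$$\begin{aligned}|y^i_+|&\le|a_1x_+|+\nu\omega_1\le\nu\gamma_1,\\|z^i_+|&\le|ax_+|+\nu(\omega_2+|\beta_2|)\le\nu\gamma_2.\end{aligned}\tag{4.9}$$

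This proves (4.5). By (3.1),

$$|x_+|\le c\,\nu(\omega_2+|\beta_2|)/\sigma+1-c.$$

If $\omega_2\le1$, the right side equals $1-\epsilon c$. If $\omega_1\le1<\omega_2$, then $\sigma\ge1$, and $2\nu\beta_2\le\epsilon\omega_1$ by Lemma 1(iii). Therefore $|x_+|\le1-\epsilon c(1-\omega_1)$, while $|y_+^i|\le1-\epsilon\omega_1$. In both cases $|x_+|+|y_+^i|\le2-\epsilon c$, which gives (4.6).

*(b) Reduction when $\omega_1,\omega_2>1$.* With $g=1/(\lambda-a)$ and $w_0=\sum_i\eta_iw^i$, and omitting the index $i$, the step is

$$\begin{aligned}x_+&=\nu g(\omega_2w_0-\beta_2x),\\y_+&=\nu(\omega_1s-g\beta_1w_0+ga\omega_1x),\\z_+&=\nu(\omega_2w-g\beta_2\lambda x+ga\omega_2w_0).\end{aligned}\tag{4.10}$$

To prove (4.5) and (4.6) we let $s,w,w_0$ vary independently. By convexity we may suppose that $s,w,w_0\in\{x\}\cup Y$ in a lower step, and that $s=x$ and $w,w_0\in Y\cup Z$ in an upper step.

For $y_+$ put $j=1$ and $(u,v)=(s,w_0)$. For $z_+$ put $j=2$ and $(u,v)=(w,\lambda x)$. Set

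$$\xi=\nu\omega_j,\quad p=\frac{\nu\beta_j}m,\quad q=\frac{\nu a\omega_j}m,\quad v'=-mgv,\quad G=\xi+p-|\xi u+pv'|.$$

The modulus of $y_+$, or of $z_+$, is at most $\xi+p+q-G$. We have $|v'|=|v|$ and

$$|\xi u+pv'|^2=(\xi+p)(\xi|u|^2+p|v|^2)-\xi p|u-v'|^2.$$

The arithmetic-geometric mean inequality then gives

$$2G\ge\xi d_u+pd_v+\frac{\xi p}{\xi+p}|u-v'|^2.\tag{4.11}$$

By Lemma 1, $\omega\le7/6$, $K\le25/24$ and $1-1/K\le\epsilon^2/(1+\nu^2)\le4\epsilon/25$. Since $\beta_j\le7/36$ and $m\ge\sigma\ge3/4$, we have $p\le\xi$. For $j=1$ we have $q/p=\omega_1(1-1/\omega_2)\le1/6$, and likewise for $j=2$. The condition $\nu(2\omega_j-1/K)\le1$ is the same as

$$\xi+(p+q)\frac m{1+a}\le1.\tag{4.12}$$

By (3.1), $1-m/(1+a)\le c(1-1/K)$. Consequently

$$\xi+p+q\le1+\frac76p\cdot\frac{4\epsilon c}{25}\le1+p\delta.\tag{4.13}$$

Call $(u,v)$ *mixed* if one member is taken from $Y$ and the other is $x$ or $\lambda x$. The remaining possibilities are $u,v\in Y$, or $u,v\in Z$, or $u=v=x$, or $u=x$ and $v\in Z$. We claim that in these four cases

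$$\Lambda:=\nu(d_u+d_v)+\frac\epsilon3|u-v'|^2\ge2\delta.\tag{4.14}$$

Put $v_0=v$ in the first three cases and $v_0=v/\lambda$ in the fourth. Then $u,v_0$ satisfy the inequality (4.7). Also $v'=-\zeta v_0$, where $\zeta=mg$ or $\zeta=m\lambda g$. In either case $|\zeta|=1$ and $\operatorname{Re}\zeta\ge(\operatorname{Re}\lambda-a)/m$. As $m\ge1-a\operatorname{Re}\lambda$, we get

$$|1+\zeta|^2\ge\frac{4\sigma c}m\ge\frac{4c}K\ge\frac{96c}{25}.$$

If $d_u+d_v\ge1/8$, then $\Lambda\ge3/32\ge2\delta$. Otherwise $|u|^2|v|^2>7/8$, so $|u||v|>9/10$. Write $\hat u=u/|u|$. We have $|u-v_0|^2\ge|u||v||\hat u-\hat v_0|^2$, and similarly for $v'$. By (4.7) and the Cauchy–Schwarz inequality,

$$\begin{aligned}\Lambda&\ge\frac9{10}\Big(\frac{3\epsilon}{14}|\hat u-\hat v_0|^2+\frac\epsilon3|\hat u+\zeta\hat v_0|^2\Big)-\frac{3\epsilon c}{40}\\&\ge\Big(\frac9{10}\cdot\frac3{23}\cdot\frac{96}{25}-\frac3{40}\Big)\epsilon c\ge\frac38\epsilon c.\end{aligned}$$

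This proves (4.14).

*(c) Condition (4.5) when $\omega_1,\omega_2>1$.* For a mixed pair, (4.6) gives

$$G\ge\xi(1-|u|)+p(1-|v|)\ge p\delta.$$

For any other pair, (4.11) and (4.14) give $2G\ge p\Lambda\ge2p\delta$. By (4.13), $|y_+|\le1$ and $|z_+|\le1$. Since $\lambda x_+$ is the value of $z_+$ for $w=w_0$, also $|x_+|\le1$.

*(d) Condition (4.6) when $\omega_1,\omega_2>1$.* If $s=x$ and $w_0\in Y$, then (4.4) applies with $y=w_0$. If $w_0=x$, then $|x_+|\le\nu\le1-\delta$, and (c) suffices. In the other cases $(u,v)=(s,w_0)$ is not mixed. Since $m\ge\sigma$,

$$|x_+|\le\frac{\nu(\omega_2+\beta_2)}\sigma-\frac\nu2d_v,\qquad|y_+|\le\frac{\nu(\omega_1+\beta_1)}\sigma-G.\tag{4.15}$$

If $\nu(\omega_1+\beta_1)/\sigma=\nu+2\nu\beta_1/\sigma$ is at most $1-\delta$, then (c) again suffices. Otherwise $2\nu\beta_1/\sigma>13\epsilon/16$, and so $p\ge\nu\beta_1/(\sigma K)\ge39\epsilon/100$. With $\xi\ge3\epsilon$ this gives $\xi p/(\xi+p)\ge\epsilon/3$. Adding the inequalities (4.15) and using (2.3), (4.11) and (4.14), we obtain

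$$|x_+|+|y_+|\le\frac{2\nu\omega_1\omega_2}\sigma-\frac\Lambda2\le2-\delta.$$

*(e) Condition (4.7).* For each of the two new sets $Y_+$ and $Z_+$ there are numbers $\xi$ and $e$ such that all its points have the form

$$u_+=\xi u+(1-\xi)e,\qquad|u|\le1,\quad0<\xi\le\frac{1+\nu}2,\quad|e|^2\le1+\frac{49c}{576}.$$

Indeed, if $\omega_1,\omega_2>1$, then (4.10) and (4.12) give $|e|\le(1+a)/m$, and (3.1) gives $|e|^2\le1+(K^2-1)c$. In the situation of (a), take $\xi=\nu\omega_1$ for $Y_+$. For $Z_+$ take $\xi=\nu\sigma\le\nu\max(1,\omega_1)$ if $\omega_2\le1$, and use (4.8) with $\xi=\nu\omega_2$ if $\omega_2>1$. Then $|e|\le1$ by (4.9). The bound on $\xi$ follows from Lemma 1(iii).

Now apply the identity

$$|u_+|^2=\xi|u|^2+(1-\xi)|e|^2-\xi(1-\xi)|u-e|^2$$

to two points $u_+,v_+$ of the same set. Since $|u-e|^2+|v-e|^2\ge|u-v|^2/2$,

$$d_{u_+}+d_{v_+}\ge\frac{1-\xi}{2\xi}\big(|u_+-v_+|^2-4\xi(|e|^2-1)\big)\ge\frac{1-\xi}{2\xi}\Big(|u_+-v_+|^2-\frac{7c}{20}\Big).$$

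If the last bracket is negative, (4.7) follows from (4.5). Otherwise it follows from

$$\frac{\nu(1-\xi)}{2\xi}\ge\frac{\nu\epsilon}{2(1+\nu)}\ge\frac{3\epsilon}{14}.\qquad\square$$

The following theorem gives the converses.

**Theorem 4.** *Let $0<\nu<1$, and let $\mathcal P$ be a set of positive pairs.*

*(i) $\mathcal P$ is 1-admissible if and only if $\mathcal P\subset\mathcal S_\nu$.*

*(ii) If $\mathcal P\supset\mathcal Q_\nu$ is admissible, then $\mathcal P\subset\mathcal M_\nu$. Hence, for $\nu\ge3/4$, a set $\mathcal P\supset\mathcal Q_\nu$ is admissible if and only if $\mathcal P\subset\mathcal M_\nu$.*

*(iii) A set $\mathcal P\supset\mathcal Q_\nu$ is absolutely admissible if and only if $\mathcal P\subset\mathcal A_\nu$.*

*Proof.* Sufficiency is given by Theorems 1–3. In all the examples below $D=I$ and $R_j=\Omega_j$. Let $C$ be the matrix of order $n\ge3$ whose nonzero entries are $c_{l,l-1}=\mu>0$, $l=2,\dots,n$, and $c_{1n}=-\mu$. Then $\rho(|C|)=\mu$.

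(i) Take a pair outside $\mathcal S_\nu$ and use it in every row. If $|a|\ge1$, the method fails for $A=I$. So let $|a|<1$.

If $\nu\omega_1\omega_2>\sigma$, take $n=2$ and $W_1=B$, with both off-diagonal entries equal to $-\sigma/(\omega_1\omega_2)$. Then $\rho(J)<\nu$, and $\ell_M=(a_2I+\omega_2B)(a_1I+\omega_1B)$ fixes $(1,1)^T$.

In the remaining case, $g_j=(2\omega_j-\sigma)/(1+a)$ exceeds $1/\nu$ for some $j$. Take $B=C$ if $j=1$ and $B=C^T$ if $j=2$, with $W_1=0$. For $\lambda=-1$, by (4.1), equation (3.3) for a row with the single entry $b_{lk}$ is

$$(x_l,y_l)=b_{lk}y_k\,(-1/K,\ g_1)\quad(k<l),\qquad(x_l,y_l)=b_{lk}x_k\,(g_2,\ 1/K)\quad(k>l).$$

Going once around the cycle, we find a nonzero solution when $\mu^ng_j^{n-2}=K^2$. This value of $\mu$ tends to $1/g_j<\nu$ as $n\to\infty$. For large $n$, therefore, $\rho(J)<\nu$ and $-1$ is an eigenvalue of $\ell_M$.

(ii) and (iii). By (i) and Lemma 1(ii), we need only consider a pair of $\mathcal P\cap\mathcal S_\nu$ with $\omega_1,\omega_2>1$. Put $\omega_*=2/(1+\nu)$. We use this pair in the even rows, and $(\omega_*,0)$ or $(0,\omega_*)$ in the odd rows. We shall obtain a spectral radius greater than one. By continuity the zero parameter can then be made positive, so that the odd rows use a pair of $\mathcal Q_\nu$.

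In the first two examples $n=2N+1$, $\alpha=n$ and $E_i=e_ie_i^T$, where $e_i$ is the $i$-th unit vector.

*First example.* Take $B=C$, use $(\omega_*,0)$ in the odd rows, and let $U_i=0$. Let $L$ be the strictly lower part of $B$. For odd $i$ put $L_i=L$, and for even $i$ let $L_i$ be $L$ with row $i$ replaced by zero. Put

$$T=(I-\Omega_1L)^{-1}(\Omega_1-I+\mu\Omega_1e_1e_n^T)\ge0.$$

With $w=Tx$ and $w_0=x_n$ we have $w_l=(\omega_1^l-1)x_l+\omega_1^l\mu w_{l-1}$, and

$$(\ell_Mx)_l=\begin{cases}-w_l,&l\text{ odd},\\ax_l-\mu(\beta_2x_{l-1}+\omega_2w_{l-1}),&l\text{ even}.\end{cases}$$

Thus $\ell_M=aP-S$, where $P$ is the diagonal projection on the even indices and $S\ge0$. For even $l$, $w_{l-1}$ does not depend on $x_l$. Hence $|\ell_M|=aP+S$.

Consider the equation $Sx=(\tau I\pm aP)x$. The upper sign means $\ell_Mx=-\tau x$, and the lower sign means $|\ell_M|x=\tau x$. For $\tau=1$ it gives $x_l=w_l=(\mu/\nu)w_{l-1}$ for odd $l$. For even $l$ it determines $x_l$ and gives $w_l=\mu g_\pm w_{l-1}$, where

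$$g_\pm=\omega_1+\frac{(\omega_1-1)(\omega_2+\beta_2)}{1\pm a},\qquad g_+=2\omega_1-\frac1K,\qquad g_-=\frac{2\omega_1-\sigma}\sigma.$$

The closing condition $x_n=w_0\ne0$ is $\mu^ng_\pm^N\nu^{-N-1}=1$. Its positive solution tends to $\sqrt{\nu/g_\pm}$ as $N\to\infty$. If $\nu g_\pm>1$, we can therefore fix $N$ so that $\mu<\nu$.

For $\tau$ near one, the same recurrence gives a closing condition $\varphi(\tau)\mu^n=1$ with $\varphi$ continuous. So there is also a solution with $\tau>1$ and $\mu<\nu$. It follows that admissibility requires $\nu(2\omega_1-1/K)\le1$, and absolute admissibility requires $\nu(2\omega_1-\sigma)\le\sigma$.

*Second example.* Take $B=C^T$, use $(0,\omega_*)$ in the odd rows, and let $L_i=0$. Let $U_i$ be the strictly upper part of $B$, with row $i$ replaced by zero when $i$ is even. Write $z=z^1$ and $z_{n+1}=-x_1$. For odd $l$,

$$(\ell_Mx)_l=z_l=(1-\omega_*)x_l+\omega_*\mu z_{l+1}.$$

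For even $l$,

$$(\ell_Mx)_l=ax_l+\mu\sigma x_{l+1},\qquad z_l=ax_l+\mu(\omega_2z_{l+1}-\beta_2x_{l+1}).$$

The equation $\ell_Mx=-x$ gives $z_l=-x_l=(\mu/\nu)z_{l+1}$ for odd $l$. For even $l$ it gives $x_l=\mu z_{l+1}/K$ and $z_l=\mu(2\omega_2-1/K)z_{l+1}$. The closing condition $z_1=z_{n+1}\ne0$ is

$$\mu^n(2\omega_2-1/K)^N\nu^{-N-1}=1.$$

As in the first example, admissibility requires $\nu(2\omega_2-1/K)\le1$. This proves (ii).

*Third example.* Take $n=2$, $\alpha=1$ and $W_1=B$, with both off-diagonal entries equal to $-\mu$, and use $(\omega_*,0)$ in the first row. For $\mu=\nu$ the matrix $|\ell_M|$ is positive, with row sums $1$ and $a+\nu(2\omega_2-\sigma)$. If $\nu(2\omega_2-\sigma)>\sigma$, its spectral radius exceeds one, and this persists for $\mu$ slightly below $\nu$. Together with the first example, this proves (iii). □

**Remarks**

(III) For $\nu<3/4$, the set $\mathcal A_\nu$ is admissible, and every admissible set containing $\mathcal Q_\nu$ lies in $\mathcal M_\nu$. We have not decided whether $\mathcal M_\nu$ is admissible in this range. By Lemma 1(ii), the undecided pairs have $\omega_1\ne\omega_2$ and $\omega_1,\omega_2>1$.

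(IV) The extrapolated method has iteration matrix $(1-\tau)I+\tau\ell_M$, whose spectral radius is at most $|1-\tau|+\tau\rho(\ell_M)$ for $\tau>0$. Under the hypotheses of Theorem 1, 2 or 3 it therefore converges for $0<\tau<2/(1+\rho(\ell_M))$. This extends Theorem 2 of [5] to the new domains.
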